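\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Pareto Bound on the Computation of Genie-Aided PAC Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Moradi's Pareto upper bound on the computation of Fano decoding of polarization-adjusted convolutional (PAC) codes. One H\"older inequality for whole paths, one maximal inequality, and Minkowski's inequality give the original exponent and constant. As in the original, the setting is a genie-aided model with independent bit channels, and conditions on the bias, the threshold spacing, and the rate profile are required. Our conditions follow from those used in the original proof. The printed statement omits some of them, and we show that it is false in that form. The same H\"older step also gives a Pareto bound without the genie, for a random coset ensemble, under conditions on blocks of bits and with an extra factor linear in the code length.
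\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{olarization-adjusted} convolutional (PAC) codes \cite{arikan2019} perform very well at short block lengths. They are tree codes, and the Fano algorithm \cite{fano} decodes them with a random amount of work. The tail of this random variable determines how often a decoder with a search limit has to give up.

For conventional tree codes, Savage \cite{savage} bounded the tail from above by a Pareto law, and Jacobs and Berlekamp \cite{jacobs} bounded it from below. For PAC codes, the main theorem of Moradi \cite[Theorem~3]{moradi} asserts that the computation $C_n$ spent on the $n$th bit satisfies
\begin{equation}\label{eq:pareto}
P(C_n\ge L)\le\frac{\E[C_n^\beta]}{L^\beta}
\le\left(\frac{4}{L(1-2^{-\epsilon/\beta})^2}\right)^{\beta},
\end{equation}
where $\beta>1$ and $\epsilon$ is a rate margin. The setting is a genie-aided model in which the bit channels are independent. The subject is taken up again in \cite{thesis,mm}, and lower bounds based on guessing appear in \cite{guessing}. Our comparison is with the text of \cite{moradi}.

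The proof in \cite{moradi} has the structure of Gallager's analysis \cite[Sec.~6.9]{gallager} and passes through six lemmas. It bounds three moment generating functions separately, studies the derivative of one of them to apply Wald's identity, and assembles the estimates in two ways, according to which of two paths is longer.

We instead condition on the channel output and compare two whole paths at once. Their metrics become independent, and the two resulting factors have norms that are Gallager functions by definition. A single H\"older inequality thus covers every pair of path lengths. Its smallest case also supplies the supermartingale that controls the minimum metric of the correct path. No derivative is needed, and neither is Wald's identity, which \cite{moradi} states for identically distributed increments although the bit channels differ.

The tools are classical. The count of visits, the factor $l+1$ in Lemma~\ref{lem:max}, and the constant $4$ go back to \cite{gallager}. Minkowski's inequality was used for computation moments in \cite{savage}, and we use it as \cite{moradi} does. Comparing whole paths is familiar from \cite[Ch.~6]{vo} and \cite{ps}, where a strict inequality on the bias makes a sum over all correct-path lengths converge. Ville's inequality \cite{ville} lets us keep the boundary case, which includes the cutoff-rate bias proposed in \cite{moradi}.

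One qualification is necessary. The proof in \cite{moradi} uses conditions that its theorem does not list, and without them \eqref{eq:pareto} is false. We prove \eqref{eq:pareto} under hypotheses weaker than those that proof uses, and give a counterexample to the printed statement.

Vectors are boldface, $\mathbf u^i=(u_1,\dots,u_i)$, and $\|X\|_p=(\E|X|^p)^{1/p}$. For continuous channel outputs, sums over outputs are to be read as integrals.

Section~\ref{sec:prelim} recalls the codes and the decoder, and Section~\ref{sec:metric} defines the metric and the model. Section~\ref{sec:bound} states the bound. Section~\ref{sec:rate} compares its hypotheses with those of \cite{moradi}, Section~\ref{sec:real} removes the genie, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix, whose parts A--C prove the main theorem.

\section{Preliminaries}\label{sec:prelim}

\subsection{Gallager's function}
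For a channel $V$ with uniform input $\mathbf w\in\{0,1\}^l$ and for $\rho\ge0$, let
\begin{equation}\label{eq:E0}
E_0(\rho,V)=-\log_2\sum_o\Big[2^{-l}\sum_{\mathbf w}V(o|\mathbf w)^{\frac1{1+\rho}}\Big]^{1+\rho}.
\end{equation}
The sums factor over independent parallel channels, so $E_0$ is additive over them. The cutoff rate is $E_0(1,V)$.

\subsection{PAC coding scheme}
Let $N$ be a power of two. The data occupy the positions $\mathcal A\subseteq\{1,\dots,N\}$ of a vector $\mathbf v\in\mathbb F_2^N$ whose other entries are zero. The encoder forms $\mathbf u=\mathbf v\mathbf T$, where $\mathbf T$ is an upper-triangular Toeplitz matrix with first row $(1,c_1,\dots,c_{N-1})$. The polar transform of $\mathbf u$ is sent over a binary-input memoryless channel $W$, and $\mathbf y$ is received. The bit channel $W_N^{(i)}$ is the channel from $u_i$ to $(\mathbf y,\mathbf u^{i-1})$ when $\mathbf u$ is uniform \cite{arikan2009}.

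The prefixes of the possible vectors $\mathbf v$ form a tree that branches at the positions in $\mathcal A$. A branch at position $i$ is labeled by the resulting value of $u_i$.

\subsection{Fano algorithm}
The decoder keeps a threshold that moves in steps of $\Delta$. It \emph{visits} a node whenever it enters the node by a forward move or restarts from it after lowering the threshold. The threshold of a visit is the one in force after any tightening. Decoding begins with a visit to the root and ends with the first visit to a leaf. We use two standard deterministic properties of the algorithm \cite[Sec.~6.9]{gallager}.

\emph{(F1)} The first visit to a node of metric $\Gamma$ has threshold in $(\Gamma-\Delta,\Gamma]$. Each later visit to it has threshold $\Delta$ below the preceding one.

\emph{(F2)} Suppose that a node is visited with threshold $T$. Until its next visit, all visits to its descendants have threshold at least $T$. That next visit occurs only after the decoder has visited every descendant joined to the node by a path whose metrics are all at least $T$.

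\section{Metric and Genie-Aided Model}\label{sec:metric}

Fix a position $n$ and put $h=N-n+1$. We call the correct node at depth $n-1$ the \emph{base node}, and we measure depths, metrics, and thresholds relative to it.

Let the correct labels $u_n,\dots,u_N$ be independent fair bits, and let $O$ be the decoder's observation. Write $V_l$ for the channel from the first $l$ of these labels to $O$. Given bias values $b_i$, put $B_l=b_n+\dots+b_{n+l-1}$. A path with labels $\mathbf w\in\{0,1\}^l$ has the metric
\begin{equation}\label{eq:metric}
\log_2\Lambda(\mathbf w)-B_l,\qquad
\Lambda(\mathbf w)=\frac{V_l(O|\mathbf w)}{P(O)}.
\end{equation}
We write $\Gamma_k$ for the correct metric at depth $k$, so that $\Gamma_0=0$, and $\Gamma_{\min}=\min_{0\le k\le h}\Gamma_k$. For the actual decoder, $O=(\mathbf y,\mathbf u^{n-1})$.

The calculations of \cite{moradi} take place in the following \emph{genie-aided model}.
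\begin{itemize}
\item The pairs $(u_i,o_i)$ are independent, where $o_i$ is the output of $W_N^{(i)}$ for the fair input bit $u_i$.
\item The labels along any one incorrect path are independent fair bits, independent of all these pairs. Different incorrect paths may depend on one another arbitrarily.
\item A branch with label $a$ at position $i$ has the metric $\log_2[W_N^{(i)}(o_i|a)/P(o_i)]-b_i$. For $a=u_i$ we call it $\gamma_i$.
\end{itemize}
The path metric is then \eqref{eq:metric} with $O=(o_n,\dots,o_N)$, and
\begin{equation}\label{eq:add}
E_0(\rho,V_l)=\sum_{i=n}^{n+l-1}E_0(\rho,W_N^{(i)}).
\end{equation}

\section{Upper Bound on Distribution of Computation}\label{sec:bound}

The $n$th incorrect subtree consists of the nodes whose paths first leave the correct path at position $n$. Let $M_l$ be its number of nodes at depth $l\ge1$, and let $M_0=1$ account for the base node. Let $C_n$ count all visits to these nodes, with repetitions, the base node being charged at least once. This is at least the count used in \cite{moradi}.

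A visit to the base node with threshold at most $\Gamma_{\min}$ is its last, since by (F2) the correct leaf would be visited before the next one. By (F1), all its visits therefore have threshold above $\Gamma_{\min}-\Delta$, and by (F2) so do all visits to its descendants. The $\theta$th visit to a node of metric $\tilde\Gamma$ has threshold at most $\tilde\Gamma-(\theta-1)\Delta$. Hence that visit requires
\begin{equation}\label{eq:visit}
\tilde\Gamma-\Gamma_{\min}>(\theta-2)\Delta .
\end{equation}
For the base node and $\theta=1$, this inequality always holds.

Fix $0<r<1$, and put
\begin{equation}\label{eq:S}
\delta=\frac r{1-r},\qquad S_l=r\big[E_0(1/\delta,V_l)+B_l\big].
\end{equation}
In the genie-aided model, \eqref{eq:add} gives
\begin{equation}\label{eq:Sgenie}
S_l=r\sum_{i=n}^{n+l-1}\Big[E_0\Big(\frac{1-r}r,W_N^{(i)}\Big)+b_i\Big].
\end{equation}

The first lemma compares two paths of arbitrary lengths. It does not need independent bit channels.

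\begin{lemma}\label{lem:holder}
Let $0\le k,l\le h$. Let $\tilde\Gamma_l$ be the metric \eqref{eq:metric} of a uniform string of $l$ labels that is independent of $(u_n,\dots,u_N,O)$. If $B_k\le E_0(\delta,V_k)/\delta$, then
\[
\E\big[2^{r(\tilde\Gamma_l-\Gamma_k)}\big]\le2^{-S_l}.
\]
\end{lemma}

The second lemma replaces $\Gamma_k$ by $\Gamma_{\min}$.

\begin{lemma}\label{lem:max}
In the genie-aided model, suppose that
\begin{equation}\label{eq:bias}
b_i\le E_0(\delta,W_N^{(i)})/\delta,\qquad n\le i\le N.
\end{equation}
Let $\tilde\Gamma_l$ be the metric of any one of the $M_l$ nodes at depth $l\ge0$. Then, for every real $\alpha$,
\[
P(\tilde\Gamma_l-\Gamma_{\min}\ge\alpha)\le(l+1)\,2^{-r\alpha-S_l}.
\]
\end{lemma}

Summing over the possible visits gives the main theorem.

\begin{theorem}\label{thm:main}
In the genie-aided model, let $\beta\ge1$ and $\Delta=\beta/r$, and assume \eqref{eq:bias}. Then
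\begin{equation}\label{eq:norm}
\|C_n\|_\beta\le4\sum_{l=0}^{h}(l+1)^{1/\beta}M_l\,2^{-S_l/\beta}.
\end{equation}
If, in addition, some $\epsilon>0$ satisfies the rate condition
\begin{equation}\label{eq:rate}
M_l^{\beta}\le2^{S_l-l\epsilon},\qquad1\le l\le h,
\end{equation}
then \eqref{eq:pareto} holds for every $L>0$.
\end{theorem}

Lemma~\ref{lem:max} and the case $\beta=1$ of Theorem~\ref{thm:main} also give the bounds of Theorems~1 and~2 of \cite{moradi}.

\section{Rate Condition}\label{sec:rate}

Let $R_l$ be the fraction of the positions $n,\dots,n+l-1$ that lie in $\mathcal A$. For $l\ge1$, we have $M_l=2^{lR_l-1}$ if $n\in\mathcal A$, and $M_l=0$ otherwise.

The proof of \cite[Theorem~3]{moradi} takes $\Delta=\beta/r$ and, through its Lemma~3, $\delta=r/(1-r)$. It uses the two inequalities
\begin{equation}\label{eq:orig}
\beta lR_l\le\sum_{i=1}^lR_i\le S_l-l\epsilon .
\end{equation}
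The first appears only inside the proof. The second is printed with $\epsilon$ in place of $l\epsilon$, but the proof spends one $\epsilon$ at each depth. The proof treats $n=1$ and passes to other positions by symmetry, which requires \eqref{eq:orig} with the positions counted from $n$.

Since $M_l\le2^{lR_l}$, \eqref{eq:orig} implies \eqref{eq:rate}. Thus Theorem~\ref{thm:main} covers every case of the original proof, with the same exponent and constant.

Condition \eqref{eq:rate} is strictly weaker. At the first information position, the left inequality of \eqref{eq:orig} reads $\beta\le1/l$, which fails for every $\beta>1$. In contrast, take $r=1/2$, $b_i=3/4$, and bit channels with cutoff rates at least $3/4$. If the information positions are at least four apart, then \eqref{eq:bias} and \eqref{eq:rate} hold for every $n$, with $\beta=2$ and $\epsilon=1/4$.

The next result shows that it is not enough to impose the rate condition from the root.

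\begin{proposition}\label{prop:false}
In the genie-aided model, there are an erasure channel, a length $N$, a set $\mathcal A$, bias values, and $\beta>1$ with the following properties for $r=1/2$, $\epsilon=1/4$, and $\Delta=\beta/r$.
\begin{enumerate}
\item $b_i\le E_0(\rho,W_N^{(i)})/\rho$ for all $i$ and all $0<\rho\le1$.
\item With positions counted from $1$, both $\sum_{i\le l}R_i$ and $\beta lR_l$ are at most $S_l-l\epsilon$ for all $l$.
\item For $n=N/2+1$ and some $L$, the probability $P(C_n\ge L)$ exceeds the right side of \eqref{eq:pareto}.
\end{enumerate}
\end{proposition}

Properties 1 and 2 imply the printed hypotheses of \cite[Theorem~3]{moradi}. That statement, read for general channels and lengths, is therefore false.

\section{Decoding Without the Genie}\label{sec:real}

The independence in the genie-aided model is an assumption, and knowledge of the previous bits does not produce it. For example, on an erasure channel with $N=2$, the second bit channel is erased only if the first one is. However, independence is needed only for \eqref{eq:add} and Lemma~\ref{lem:max}, so the rest of our argument applies to the actual decoder.

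We use a random coset ensemble of the classical kind \cite[Sec.~6.9]{gallager}. Let $\mathbf u=\mathbf v\mathbf T+\mathbf a$, where $c_1,\dots,c_{N-1}$ and the entries of $\mathbf a$ are independent fair bits, independent of the data and known to the decoder. Take $O=(\mathbf y,\mathbf u^{n-1})$, and define $S_l$ by \eqref{eq:S}.

\begin{theorem}\label{thm:real}
For this ensemble, let $\beta\ge1$ and $\Delta=\beta/r$. Assume that $B_k\le E_0(\delta,V_k)/\delta$ for $1\le k\le h$, and that \eqref{eq:rate} holds with $\epsilon>0$. Then, for every $L>0$,
\[
P(C_n\ge L)\le(2N+2)\left(\frac4{L(1-2^{-\epsilon/\beta})}\right)^{\beta}.
\]
\end{theorem}

These hypotheses concern the block channels $V_l$. We do not claim that bit-channel sums can replace them, or that the bound holds for each fixed matrix $\mathbf T$.

\section{Conclusion}\label{sec:conclusion}

We derived the Pareto bound for genie-aided PAC decoding from one comparison of whole paths, under the bias condition \eqref{eq:bias}, the rate condition \eqref{eq:rate}, and the spacing $\Delta=\beta/r$. A rate condition imposed only from the root does not suffice. The same comparison gives an ensemble bound for the actual decoder under block-channel conditions. A corresponding bound for a fixed convolution of short memory is left for future work.

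\appendix

\subsection{Proof of Lemma 1}
For $0<s<1$, define a function of $O$ by
\[
\mu_l(s)=2^{-l}\sum_{\mathbf w\in\{0,1\}^l}\Lambda(\mathbf w)^s .
\]
In $\E[\mu_l(s)^{1/s}]$ the output probability cancels, leaving the sum in \eqref{eq:E0} with $1+\rho=1/s$. Thus
\[
\|\mu_l(s)\|_{1/s}=2^{-sE_0(1/s-1,\,V_l)}.
\]
Given $O$, the two label strings are independent. The random one is uniform, and the correct one equals $\mathbf w\in\{0,1\}^k$ with probability $2^{-k}\Lambda(\mathbf w)$. Conditioning on $O$ and applying H\"older's inequality, we get
\begin{align*}
\E\big[2^{r(\tilde\Gamma_l-\Gamma_k)}\big]
&=2^{r(B_k-B_l)}\,\E[\mu_l(r)\,\mu_k(1-r)]\\
&\le2^{r(B_k-B_l)}\|\mu_l(r)\|_{\frac1r}\|\mu_k(1-r)\|_{\frac1{1-r}}\\
&=2^{-S_l}\,2^{r[B_k-E_0(\delta,V_k)/\delta]}\le2^{-S_l}.
\end{align*}
\hfill$\blacksquare$

\subsection{Proof of Lemma 2}
Ville's inequality \cite{ville} states that a nonnegative supermartingale $Z_l,\dots,Z_h$ satisfies $P(\max_{k\ge l}Z_k\ge t)\le\E[Z_l]/t$ for $t>0$. It is Markov's inequality for the process stopped when it first reaches $t$.

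Put $Z_k=2^{r(\tilde\Gamma_l-\Gamma_k)}$ for $0\le k\le h$. By \eqref{eq:add}, \eqref{eq:bias}, and Lemma~\ref{lem:holder}, each $Z_k$ has mean at most $2^{-S_l}$. The same lemma, started at position $i$ with an empty random string and one correct label, gives $\E[2^{-r\gamma_i}]\le1$.

For $k\ge l$, we have $Z_{k+1}=Z_k2^{-r\gamma_{n+k}}$, and $\gamma_{n+k}$ is independent of $(Z_l,\dots,Z_k)$. So $Z_l,\dots,Z_h$ is a supermartingale, and
\begin{align*}
P\big(\max_kZ_k\ge t\big)
&\le\sum_{k<l}P(Z_k\ge t)+P\big(\max_{k\ge l}Z_k\ge t\big)\\
&\le(l+1)\,2^{-S_l}/t .
\end{align*}
Take $t=2^{r\alpha}$.\hfill$\blacksquare$

\subsection{Proof of Theorem 1}
The count $C_n$ is at most the sum, over the nodes and over $\theta\ge1$, of the indicators of \eqref{eq:visit}. The indicator of an event of probability $p$ has $\beta$-norm $p^{1/\beta}$. Minkowski's inequality, Lemma~\ref{lem:max}, and $r\Delta=\beta$ give
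\[
\|C_n\|_\beta\le\sum_{l=0}^hM_l\big[(l+1)2^{-S_l}\big]^{1/\beta}\sum_{\theta\ge1}2^{2-\theta}.
\]
The last sum is $4$, which proves \eqref{eq:norm}. Under \eqref{eq:rate},
\[
\|C_n\|_\beta\le4\sum_{l\ge0}(l+1)2^{-l\epsilon/\beta}=\frac4{(1-2^{-\epsilon/\beta})^2}.
\]
Markov's inequality for $C_n^\beta$ now gives \eqref{eq:pareto}.\hfill$\blacksquare$

\subsection{Proof of Proposition 1}
Let $m=2^j$ be large. Take $N=4m^2$, $\beta=m^{0.8}$, $b_i=3/4$, and $\mathcal A=\{N/2+1,\dots,N/2+m\}$. Let $W$ have erasure probability $p=1/(8N)$.

Each $W_N^{(i)}$ is an erasure channel. Its erasure probability $z_i$ is obtained from $p$ by applying $z\mapsto2z-z^2$ for each zero and $z\mapsto z^2$ for each one among the $\log_2N$ binary digits of $i-1$ \cite{arikan2009}. If $\nu(i-1)$ is the number of ones, then
\[
p^{2^{\nu(i-1)}}\le z_i\le Np=1/8 .
\]
Hence $E_0(1,W_N^{(i)})=\log_2[2/(1+z_i)]>3/4$. Property~1 follows, since $E_0$ is concave in $\rho$ and vanishes at $0$ \cite[Sec.~5.6]{gallager}.

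Counting from position $1$, we have $S_l-l\epsilon\ge l/2$. Also $R_l=0$ for $l\le N/2$, and $\beta lR_l\le m^2\le l/2$ for $l>N/2$. In particular every $R_i$ is at most $1/2$, and Property~2 follows.

Now let $n=N/2+1$, and let $\mathcal E$ be the event that all $m$ information bit channels are erased. Since $\sum_{0\le t<m}2^{\nu(t)}=3^j\le m^{1.6}$,
\[
P(\mathcal E)^{1/\beta}\ge p^{2\cdot3^j/\beta}\ge p^{2m^{0.8}}=2^{-o(m)}.
\]
On $\mathcal E$, every node at depth $l\le m$ below the base node has metric $-3l/4$. The decoder must visit such a node at depth $m$. By (F2), some visit to the base node therefore has threshold at most $-3m/4$.

For large $m$ we have $\Delta=2\beta<3m/4$. By (F1), an earlier visit to the base node then has threshold in $(-3m/4,\,-3m/4+\Delta]$. By (F2), all nodes at depths up to $m-4\Delta/3$ are visited. At each positive depth, half of them lie in the $n$th incorrect subtree. Thus $C_n\ge L:=2^{m-3\beta-2}$ on $\mathcal E$, even if repeated visits are not counted, and
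\[
L\,P(C_n\ge L)^{1/\beta}\ge2^{m-o(m)}.
\]
But \eqref{eq:pareto} would bound the left side by $4(1-2^{-1/(4\beta)})^{-2}=O(m^{1.6})$. Property~3 follows for large $m$.\hfill$\blacksquare$

\subsection{Proof of Theorem 2}
Because of $\mathbf a$, the vector $\mathbf u$ is uniform, and $(\mathbf u,\mathbf y)$ is independent of $(\mathbf v,\mathbf T)$. Index each incorrect node at depth $l\ge1$ by the difference between its input prefix and that of $\mathbf v$. This difference has its first one at position $n$. The incorrect and correct labels therefore differ by $1$ at position $n$. At position $n+j$, for $1\le j<l$, they differ by $c_j$ plus a function of $c_1,\dots,c_{j-1}$.

Given $(\mathbf u,\mathbf y)$, the incorrect label string is thus uniform on $2^{l-1}$ strings, so its law is at most twice the uniform law on $\{0,1\}^l$. Lemma~\ref{lem:holder} gives $\E[2^{r(\tilde\Gamma_l-\Gamma_k)}]\le2\cdot2^{-S_l}$ for every $k$, and this also holds for the base node. Markov's inequality and a union bound over the $h+1\le N+1$ values of $k$ give
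\[
P(\tilde\Gamma_l-\Gamma_{\min}\ge\alpha)\le(2N+2)\,2^{-r\alpha-S_l}.
\]
Using this in place of Lemma~\ref{lem:max} in the proof of Theorem~\ref{thm:main}, we obtain
\[
\|C_n\|_\beta\le4(2N+2)^{1/\beta}\sum_{l\ge0}2^{-l\epsilon/\beta}
=\frac{4(2N+2)^{1/\beta}}{1-2^{-\epsilon/\beta}}.
\]
Markov's inequality for $C_n^\beta$ completes the proof.\hfill$\blacksquare$

\end{document}
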